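\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
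\newcommand{\algbox}[1]{\par\medskip\noindent\fbox{\begin{minipage}{0.97\linewidth}
\textbf{Algorithm description.} #1\end{minipage}}\par\medskip}

\title{Optimal detection of dissipation in the presence of hidden qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A register coupled coherently to uncontrolled qubits can look dissipative. We determine how many queries it takes to tell the difference. In our problem, $n$ accessible qubits either follow a Lindbladian of their own, whose dissipator has normalized Frobenius norm at least $\epsilon$, or evolve jointly with $m$ hidden qubits under a Hamiltonian. Both generators are time-independent and have diamond norm at most $L\le\infty$. The hidden qubits keep their state between queries and return to a fixed unknown state when the experiment is restarted.
For fixed $n$, we show that $\Theta(\min\{L/\epsilon,2^m\})$ queries are necessary and sufficient at the optimal total evolution time $O(1/\epsilon)$.
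For jump operators of constant locality and $m\ge3\log_2(L/\epsilon)$, the answer is $\Theta(L/\epsilon)$ for every $n$, even with unlimited evolution time.
The lower bound allows adaptivity and unlimited quantum memory, and comes from a finite clock that imitates single-qubit dephasing.
Thus the $O(L^2/\epsilon^2)$ query cost of Cai's twirling procedure can be improved quadratically, and no further without giving up its tolerance of hidden qubits.
\end{abstract}

\tableofcontents

\section{Introduction}
A loss of coherence can have two quite different causes. The system may be subject to memoryless noise, described by a Lindblad generator. It may instead be interacting coherently with degrees of freedom that the experimenter does not control, such as spectator qubits, material defects or nuclear spins. The distinction matters in practice, because fast pulses can suppress the second effect but not the first \cite{AHFB}.

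Cai \cite{Cai} showed that local, bounded-degree dissipation of size $\epsilon$ can be told apart from Hamiltonian evolution in total evolution time $O(1/\epsilon)$, and that this time is optimal. The procedure inserts random Pauli gates between $O(L^2/\epsilon^2)$ short evolutions, where $L$ bounds the norm of the generator. Each evolution is a query followed by a layer of gates, so the number of queries becomes the main cost when the noise is weak. Cai asks whether the norm bound can be removed. She also discusses replacing the twirl by a measurement of the purity of the Choi state, which no Hamiltonian on the register can change.

The twirl, however, has a property that purity lacks. It averages any Hamiltonian on the register and its surroundings to a Hamiltonian on the surroundings alone. It therefore does not mistake a coherent coupling for dissipation, whereas one hidden qubit is enough to lower the purity. This leads to the following question.
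\begin{center}
\textit{How many queries does it take to detect dissipation without being fooled by hidden qubits?}
\end{center}
For a register of fixed size and time-optimal procedures, we answer it up to constant factors. A bound on the generator allows detection with $O(L/\epsilon)$ queries. A bound of $m$ hidden qubits allows detection with $O(2^m)$ queries, however strong the Hamiltonian is. Knowing both bounds gives no more than the better of the two.

\subsection{Main results}
A \emph{dissipative device} evolves $n$ accessible qubits under a Lindbladian $\calL=-i[H,\cdot]+\calD$ with $\|\calD\|_F\ge\epsilon$. A \emph{closed device} evolves them together with $m$ hidden qubits under a Hamiltonian. Both generators have diamond norm at most $L$, where $2\epsilon\le L\le\infty$. A tester must decide which kind of device it holds. It may restart the experiment, which resets the hidden qubits to a fixed unknown state. Definition~\ref{def:model} gives the details. The case $m=0$ is the problem of \cite{Cai}.

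\begin{theorem}[Informal version of Theorems \ref{thm:lower}, \ref{thm:norm} and \ref{thm:dim}]\label{thm:main}
Fix $n\ge1$ and a sufficiently large constant $C_n$. Among testers with total evolution time at most $C_n/\epsilon$, the optimal number of queries is
\[
\Theta\big(\min\{L/\epsilon,\;2^m\}\big),
\]
with constants independent of $L$, $\epsilon$ and $m$.
\end{theorem}

The lower bound holds for every $n$ and uses a single jump operator on one qubit, so its dissipative device meets all the assumptions of \cite{Cai}. With unlimited evolution time it still gives $\Omega(\min\{L/\epsilon,2^{m/3}\})$. For local jump operators, the $O(L/\epsilon)$ procedure also works for every $n$. It needs no ancillas, entangling gates or degree bound. These two facts give the following.

\begin{corollary}\label{cor:main}
Suppose the jump operators have constant locality, $L<\infty$ and $m\ge3\log_2(L/\epsilon)$. Then, uniformly in $n$, the optimal number of queries is $\Theta(L/\epsilon)$. It is attained in evolution time $O(1/\epsilon)$, and no amount of additional time reduces it.
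\end{corollary}

If neither $L$ nor $m$ is bounded, no finite query budget suffices. We stress that the lower bound comes from the hidden qubits. It says nothing about a register that is promised to be the entire system.

\subsection{Technical overview}
\paragraph{Imitating dephasing.}
We use the hidden qubits as a clock, in which a wave packet travels around a circle of $2^m$ sites. The circle carries sparse random marks, and passing a mark may flip the phase of an accessible qubit. If the marks are passed at rate $2\epsilon$, the qubit appears to dephase. The imitation can fail in two ways: a query may end while the packet overlaps a mark, or the packet may return to a mark that it has already met. For a tester with $Q$ queries, a spacing of order $Q$ sites prevents the first failure and costs energy of order $Q\epsilon$. When the time is $O(1/\epsilon)$, a large constant number of marks prevents the second.

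The main difficulty is adaptivity. A tester that has just seen a flip can spend all its remaining queries near the responsible mark. We therefore charge the error to marks instead of queries, so that repeated probing of one mark costs no more than the closest probe.

\paragraph{Freezing the twirl.}
For the $O(L/\epsilon)$ procedure, we draw one random Pauli operator $P$ and apply it after every query. With queries of length $\tau$, any closed device conserves $P$ up to $O(L\tau)$, and this error does not grow with the number of queries. Thus $\tau$ can be of order $1/L$, compared with $\epsilon/L^2$ for independent twirls.

\paragraph{Removing the norm bound.}
For the $O(2^m)$ procedure, we prove a localization inequality for periodically driven closed systems. Suppose that a monitored system rarely leaves a subspace during a number of periods much larger than its dimension. Then, with the monitoring replaced by a fixed random phase, it stays mostly in that subspace in every later time window. Dissipation lets us construct experiments in which the leakage instead keeps growing linearly.

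\subsection{Related work}
\paragraph{Testing Lindbladian dynamics.}
Bao, Cai and Shang \cite{BCS} extend \cite{Cai} to tolerant testing and remove the degree assumption. We use their idea of comparing $\|\calD\|_F$ with the total jump rate. Their optimality statement concerns evolution time and not queries. Salzmann, Lami, Plenio and Huelga \cite{SLPH} study how time resolution helps in discriminating two known Lindbladians. In all three works, both hypotheses are memoryless.

\paragraph{Dynamical decoupling.}
The closest precursor of our problem is due to Arenz, Hillier, Fraas and Burgarth \cite{AHFB}. They propose random decoupling to distinguish intrinsic decoherence from coupling to an environment, and observe that the necessary pulse rate depends on the environment; see also \cite{BFH}. Our results give the worst-case number of interventions over all adaptive protocols. Periodic pulse trains go back to Carr and Purcell \cite{CP}. That they confine the state to eigenspaces of the pulse is known \cite{FLP}, as is the time-uniform stability of conserved quantities \cite{KAM}. Section~\ref{sec:norm} turns these ideas into a tester.

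\paragraph{Finite environments.}
Witnesses of environment dimension are developed in \cite{VMVB,LYWLS}. Generic dynamics are known to be almost Markovian when the environment dimension is exponential in the number of interventions \cite{FPM}. We require only that a random, unknown Hamiltonian be indistinguishable from Markovian noise, and dimension polynomial in the number of queries then suffices. Our clock is of Salecker--Wigner--Peres type \cite{Peres}. Smooth wave packets on such clocks were used for autonomous control by Woods, Silva and Oppenheim \cite{WSO}. The localization inequality uses spectral averaging, in the tradition of Wegner \cite{Wegner} and of Simon and Wolff \cite{SW}. A related link between monitored dynamics and dimension appears in \cite{GVWW}.

\subsection{Outlook}
\paragraph{Longer evolution times.}
For fixed $n$, $L=\infty$ and unlimited time, our bounds are $\Omega(2^{m/3})$ and $O(2^m)$. We do not know whether extra time helps in this regime.

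\paragraph{Larger registers.}
Without a norm bound, our procedure loses a factor $2^{O(n)}$ in both queries and time. Whether a dependence on $n$ is necessary for local jump operators remains open.

\paragraph{Both effects at once.}
Our dissipative devices have no hidden qubits. The lower bound persists if they are allowed to have some, but we have not analyzed our procedures under that wider promise.

\section{Preliminaries}
We write $d:=2^n$ and $M:=2^m$. For an operator $X$, the symbols $\|X\|$, $\|X\|_1$ and $\|X\|_2$ denote the operator, trace and Hilbert--Schmidt norms. The letter $C$ denotes absolute constants that may change between occurrences.

\subsection{Superoperators}
The trace of a superoperator is its trace as a linear map, so $X\mapsto AXB$ has trace $\Tr A\cdot\Tr B$. With $\langle X,Y\rangle:=\Tr(X^\dagger Y)/d$ and $P$ a uniformly random Pauli string, $\EE_P\langle P,\calE(P)\rangle=\Tr(\calE)/d^2$. The normalized Frobenius norm is given by $\|\calE\|_F^2:=\Tr(\calE^\dagger\calE)/d^2$. It equals the Hilbert--Schmidt norm of the normalized Choi operator, and hence $\|\calE\|_F\le\|\calE\|_\diamond$. We also use
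\begin{equation}\label{eq:norms}
\|\calE(X)\|_2\le d\,\|\calE\|_F\|X\|_2,\qquad |\langle X,\calE(Y)\rangle|\le\|\calE\|_\diamond\|X\|\,\|Y\|.
\end{equation}

\subsection{Lindbladian dynamics}
Let $\calL=-i[H,\cdot]+\calD$ with $\calD(\rho)=\sum_a\big(L_a\rho L_a^\dagger-\frac12\{L_a^\dagger L_a,\rho\}\big)$. We take $H$ and all $L_a$ traceless, and assume that each $L_a$ acts on at most $k$ qubits. Put
\[
\Gamma:=\frac1d\sum_a\Tr(L_a^\dagger L_a),\qquad b:=2^{k+1}.
\]

\begin{lemma}\label{lem:basic}
The following hold.
\begin{enumerate}
\item[(a)] $\Tr(\calL)=\Tr(\calD)=-d^2\Gamma$ and $\|\calD\|_F\le\|\calD\|_\diamond\le b\Gamma$.
\item[(b)] $\|H\|\le\|\calL\|_\diamond$ and $\Gamma\le\|\calL\|_\diamond$.
\item[(c)] $\|e^{t\calL}\|_F^2\le1-(1-e^{-\Gamma t})/(2d)$ for all $t\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Only the anticommutator contributes to the trace. Moreover, $\|\calD\|_\diamond\le2\sum_a\|L_a\|^2$, and locality gives $\|L_a\|^2\le2^k\Tr(L_a^\dagger L_a)/d$.

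(b) Since $\EE_P[PXP]=\Tr(X)I/d$,
\[
\EE_P[P\calL^\dagger(P)]=-iH-\frac12\sum_aL_a^\dagger L_a-\frac\Gamma2I.
\]
This operator has norm at most $\|\calL\|_\diamond$. Its anti-Hermitian part is $-iH$ and its normalized trace is $-\Gamma$.

(c) The number $\kappa:=\|e^{t\calL}\|_F^2$ is the purity of the Choi state, so that state has an eigenvalue at least $\kappa$. The corresponding Kraus operator $A$ satisfies $A^\dagger A\le I$ and $\Tr(A^\dagger A)\ge d\kappa$. Hence $A^\dagger A\ge(1-d(1-\kappa))I$. The remaining Kraus operators form a map of Frobenius norm at most $1-\kappa$. By \eqref{eq:norms}, every singular value of $e^{t\calL}$ is therefore at least $1-2d(1-\kappa)$. By (a), their geometric mean is $|\det e^{t\calL}|^{1/d^2}=e^{-\Gamma t}$.
\end{proof}

We will need a first-order expansion whose error does not involve $H$. Let $\Phi$ be evolution under $\calL$ for total time $t$, interrupted by instantaneous maps of diamond norm at most one. Let $\calV_{s',s}$ be the same process from time $s$ to time $s'$ with $\calD$ switched off. Two applications of Duhamel's formula give
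\begin{equation}\label{eq:duhamel}
\Big\|\Phi-\calV_{t,0}-\int_0^t\calV_{t,s}\,\calD\,\calV_{s,0}\,ds\Big\|_\diamond\le\frac{t^2}{2}\|\calD\|_\diamond^2.
\end{equation}

\subsection{Access model}
\begin{definition}\label{def:model}
Let $\sS$ be a register of $n$ qubits, and let $1\le k\le n$ and $0<2\epsilon\le L\le\infty$.
\begin{itemize}
\item A \emph{dissipative device} is a Lindbladian on $\sS$ as above, with $\|\calD\|_F\ge\epsilon$ and $\|\calL\|_\diamond\le L$. A query of duration $t\ge0$ applies $e^{t\calL}$.
\item A \emph{closed device} consists of an $m$-qubit register $\sE$, an initial state $\sigma$ of $\sE$, and a Hamiltonian $H$ on $\sS\sE$ with $\|[H,\cdot]\|_\diamond\le L$. A query of duration $t\ge0$ applies $e^{-itH}$.
\end{itemize}
Between queries, a \emph{tester} may perform arbitrary operations and measurements on $\sS$ and on a private quantum memory of any size. Durations are classical and may depend on earlier outcomes. The tester may also \emph{restart} at no cost. This replaces $\sE$, if present, by a fresh copy of $\sigma$ and has no other effect. The queries between consecutive restarts form a \emph{round}.

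A \emph{$(Q,T)$-tester} always makes at most $Q$ queries, of total duration at most $T$, and identifies the type of every device with probability at least $2/3$.
\end{definition}

\section{A hidden clock that imitates dephasing}\label{sec:lower}
In this section the dissipative device is
\begin{equation}\label{eq:dephasing}
\calL(\rho)=\epsilon(Z\rho Z-\rho),
\end{equation}
where $Z$ acts on the first qubit. It has $\|\calD\|_F=\sqrt2\epsilon$ and $\|\calL\|_\diamond=2\epsilon$. With $\lambda:=2\epsilon$, a query of duration $t$ applies $Z$ with probability $(1-e^{-\lambda t})/2$. We fix a $(Q,T)$-tester, note that $Q\ge1$, and put
\[
\nu:=\min\{Q,\,1+\epsilon T\}.
\]

\subsection{The clock}
Assume $M\ge3$, and label the basis of $\sE$ by $x\in\Z/M\Z$. For $0\le p<M$ and $y\in\R$, define
\begin{gather*}
\ket{e_p}:=\frac1{\sqrt M}\sum_xe^{2\pi ipx/M}\ket x,\qquad
\Omega:=\sum_{p}\frac{2\pi p}{M}\ket{e_p}\bra{e_p},\\
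\ket{\phi_y}:=\sqrt{\frac8{3M}}\sum_p\sin^2\Big(\frac{\pi p}M\Big)e^{-2\pi ipy/M}\ket{e_p}.
\end{gather*}
These are unit vectors because $\sum_p\sin^4(\pi p/M)=3M/8$, and $e^{-is\Omega}\phi_y=\phi_{y+s}$. The packet $\phi_y$ is concentrated near position $y$.

\begin{lemma}\label{lem:packet}
If $r=\dist(x-y,M\Z)$, then $|\langle x|\phi_y\rangle|+|\bra x\Omega\ket{\phi_y}|\le C(1+r)^{-3}$.
\end{lemma}
\begin{proof}
Each amplitude has the form $M^{-1}\sum_{p\in\Z}f(p/M)z^p$ with $z=e^{2\pi i(x-y)/M}$. Here $f(s)$ is a constant multiple of $\sin^2(\pi s)$ or $s\sin^2(\pi s)$ on $[0,1]$, and is zero elsewhere. The amplitudes are clearly $O(1)$. The function $f'$ is Lipschitz and $f''$ has bounded variation, so the third differences of the sequence $f(p/M)$ have $\ell_1$ norm $O(M^{-2})$. Multiplying an amplitude by $(1-z)^3$ therefore gives a quantity of size $O(M^{-3})$. Finally, $|1-z|\ge4r/M$.
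\end{proof}

We now define a random closed device, depending on a parameter $v_0>0$. Draw a speed $v$ uniformly from $[v_0,2v_0]$. Place \emph{marks} on the circle $\R/M\Z$ according to a Poisson process of intensity $\lambda/v$, and give each mark an independent uniform bit. Let $\calX\subset\R$ be the set of all lifts of the marks. Let $\xi(y)$ be the bit of the last point of $\calX$ in $(-\infty,y]$, with $\xi\equiv0$ if there are no marks. Set
\begin{equation}\label{eq:device}
B:=\sum_xZ^{\xi(x)}\otimes\ket x\bra x,\qquad H:=v\,B\,\Omega\,B,\qquad \sigma:=\frac1M\int_0^M\ket{\phi_y}\bra{\phi_y}\,dy.
\end{equation}
Since $B$ is a Hermitian unitary, the spectrum of $H$ lies in $[0,2\pi v]$. Thus $\|[H,\cdot]\|_\diamond\le4\pi v_0$. We regard each round as starting in a packet $\phi_{y_0}$ with an independent uniform position $y_0\in[0,M)$. The speed and the marks are the same in all rounds.

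\subsection{Reduction to classical phase flips}
A query of duration $t$ should move the packet from $y$ to $y'=y+vt$ and apply $Z^{\xi(y)+\xi(y')}$. We measure the deviation by
\[
e(y,y'):=\sup_\psi\big\|e^{-itH}(\psi\otimes\phi_y)-Z^{\xi(y)+\xi(y')}\psi\otimes\phi_{y'}\big\|,
\]
where $\psi$ ranges over unit vectors of $\sS$ and a reference system. Let $w(r):=(1+|r|)^{-3/2}$, so that $\int_\R w=4$. The next bound does not grow when many queries are made near the same mark.

\begin{lemma}\label{lem:round}
For any positions $y_0\le\dots\le y_q$, with $\calY:=\{y_0,\dots,y_q\}$,
\begin{equation}\label{eq:round}
\sum_{j=1}^qe(y_{j-1},y_j)\le C\sum_{x\in\calX}w\big(\dist(x,\calY)\big).
\end{equation}
\end{lemma}
\begin{proof}
Put $W(y):=\sum_{x\in\calX}(1+|x-y|)^{-5/2}$. Every site closer to $y$ than $\dist(y,\calX)$ has the bit $\xi(y)$. Summing the squared bounds of Lemma~\ref{lem:packet} over the other sites gives
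\begin{equation}\label{eq:B}
\|(B-Z^{\xi(y)})(\psi\otimes\phi_y)\|+\|(B-Z^{\xi(y)})(\psi\otimes\Omega\phi_y)\|\le CW(y).
\end{equation}
Let $U$ be the set of points within distance one of $\calY$, and consider consecutive positions $y,y'$.

\emph{Case 1: $y'-y\ge1$.} Apply \eqref{eq:B} to both factors $B$ in $e^{-itH}=Be^{-i(y'-y)\Omega}B$. Since $W$ changes by at most a constant factor over unit distances,
\[
e(y,y')\le C\big(W(y)+W(y')\big)\le C\int_{[y,y']\cap U}W.
\]

\emph{Case 2: $y'-y<1$ and $(y,y']\cap\calX=\emptyset$.} Now $\xi(y)=\xi(y')$. Duhamel's formula, \eqref{eq:B} and $\|\Omega\|\le2\pi$ give
\[
e(y,y')\le\int_y^{y'}\|(B\Omega B-\Omega)(\psi\otimes\phi_s)\|\,ds
=\int_y^{y'}\big\|[\Omega,B-Z^{\xi(s)}](\psi\otimes\phi_s)\big\|\,ds\le C\int_y^{y'}W
\]
for a maximizing $\psi$. Here $[y,y']\subset U$.

\emph{Case 3: $y'-y<1$ and $(y,y']$ contains some $x\in\calX$.} Then $e(y,y')\le2\le Cw(\dist(x,\calY))$, and each $x$ is used in this way at most once.

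The first two cases contribute at most $C\int_UW$ in total. To finish, observe that $\int_U(1+|x-s|)^{-5/2}ds\le Cw(\dist(x,\calY))$ for every $x$.
\end{proof}

In the \emph{circle experiment}, we replace the packet by a classical position. A query moves it from $y$ to $y'$ and applies exactly $Z^{\xi(y)+\xi(y')}$. Let $\Err$ be the sum of $e(y,y')$ over all queries of this experiment.

\begin{lemma}\label{lem:hybrid}
The tester's output distributions on the random device \eqref{eq:device} and in the circle experiment are within total variation distance $2\,\EE\min\{1,\Err\}$.
\end{lemma}
\begin{proof}
Fix the speed, the marks, their bits and the starting positions. The error $e_j$ of query $j$ is then determined by the classical record, including the requested duration. Modify the tester so that it aborts just before a query that would make $\sum_je_j$ exceed one.

In hybrid $j$, answer the first $j$ queries as in the circle experiment, keeping $\sE$ in the packet at the current position. Answer all later queries by $e^{-itH}$. Hybrids $j-1$ and $j$ agree before query $j$ and undergo the same channel after it. Conditioned on the record, that query produces states at trace distance at most $e_j$. Summing over $j$, the distance for the modified tester is at most the expected error accumulated before aborting, computed in the circle experiment. This is at most $\EE\min\{1,\Err\}$.

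Restoring the aborted runs adds at most $\Pr[\Err>1]\le\EE\min\{1,\Err\}$. Now average over the fixed data.
\end{proof}

\subsection{Comparison with Markovian dephasing}
In the \emph{line experiment}, every round has its own time axis $\R$ and starts at time $0$. The axis carries an independent Poisson process of marks of rate $\lambda$, with independent uniform bits. A query from time $u$ to time $u'$ applies $Z$ if the last marks before $u$ and before $u'$ have different bits. Given the past, this has probability $(1-e^{-\lambda(u'-u)})/2$. So the line experiment is exactly the device \eqref{eq:dephasing}.

\begin{lemma}\label{lem:coupling}
The circle and line experiments can be coupled so that their outputs agree on an event $\mathsf G$ with
\[
\Pr[\mathsf G^c]\le\frac{128\,v_0\nu^2}{\lambda M},\qquad
\EE[\Err\cdot\mathbf 1_{\mathsf G}]\le C\Big(\frac{Q\lambda}{v_0}+\frac{Q\nu}{M}\Big).
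\]
\end{lemma}
\begin{proof}
\textbf{Revealing the marks.}
Answer a query from $u$ to $u'$ by scanning backwards from $u'$, stopping at the first mark or at $u$. If no mark is found, do nothing. If a mark is found, read its bit. The first time this happens in a round, also scan backwards from $0$ to the first mark and read its bit. The bits read so far then determine whether to apply $Z$. There are at most $2Q$ scans, and the scans of one round cover disjoint time intervals.

In the line experiment, let $K$ be the number of marks found and $\ell$ the total length scanned. We have $K\le2Q$. Also, $K$ is at most twice the number of marks in the queried intervals, which is stochastically dominated by a Poisson variable of mean $\lambda T$. Hence $\EE K^2\le16\nu^2$. Laid end to end, the scans form a rate-$\lambda$ Poisson process observed up to the stopping time $\ell$. Wald's identities give $\EE(K-\lambda\ell)^2=\EE K\le\EE K^2$. By Cauchy--Schwarz,
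\begin{equation}\label{eq:moments}
\EE K\le4\nu,\qquad\lambda\,\EE[K\ell]\le2\,\EE K^2\le32\nu^2.
\end{equation}

\textbf{The coupling.}
Draw $v$ and the starting positions independently of the line experiment. Send time $u$ of a round to the position $y_0+vu\bmod M$. Let $\mathsf G$ be the event that no found mark has the same position as another scanned point, whether of the same round or of a different one.

Run the same scans in the circle experiment, generating its marks as they are needed. On parts of the circle not yet scanned, copy the marks and bits of the line experiment; they have the correct intensity $\lambda/v$. On parts already scanned, reuse the earlier findings. The first disagreement, if any, occurs when a circle scan meets an old mark, or when a line scan finds a mark at a position scanned before. Neither happens on $\mathsf G$. Until a disagreement the tester receives the same flips, so we give it the same outcomes. Afterwards, let the experiments continue independently. At the end, fill the unscanned part of the circle with independent marks of intensity $\lambda/v$.

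\textbf{The probability of $\mathsf G^c$.}
Condition on the line experiment. Fix a found mark and a scanned interval of length $l$. If they belong to different rounds, their positions meet with probability at most $2v_0l/M$.

If they belong to the same round, the interval must contain a time that differs from the time of the mark by $jM/v$, for some integer $j\ne0$. The density of $jM/v$ at a point $s$ is at most $2/|s|$. It vanishes unless $j$ has the sign of $s$ and $|j|\le2v_0|s|/M$. These densities thus sum to at most $4v_0/M$, and the probability is at most $4v_0l/M$.

A union bound gives $\Pr[\mathsf G^c]\le4v_0\EE[K\ell]/M$. The first claim now follows from \eqref{eq:moments}.

\textbf{The error on $\mathsf G$.}
Apply Lemma~\ref{lem:round} to every nonempty round. The sets $\calY$ contain at most $2Q$ positions altogether. There are three kinds of terms on the right of \eqref{eq:round}. We bound the last two by expectations over the line experiment, $v$ and the starting positions, dropping the indicator of $\mathsf G$.

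(i) \emph{Lifts of marks filled in at the end.} Given everything else, they have intensity at most $\lambda/v_0$. Their expected contribution is at most $2Q\cdot4\lambda/v_0$.

(ii) \emph{The lift $y_0+vu$ of a mark found at time $u$, in its own round.} Its distance from $\calY$ is $v$ times the distance from $u$ to the nearer end of the query being scanned. For a scan from $0$, it is $v|u|$. These ends are fixed before the scan, and the conditional density of $u$ is at most $\lambda$. Each scan thus contributes at most $4\lambda/v_0$ in expectation, for a total of $8Q\lambda/v_0$.

(iii) \emph{All other terms from found marks.} Use $w(\dist(x,\calY))\le\sum_{y\in\calY}w(x-y)$, condition on the line experiment, and fix one found mark and one query endpoint. If their rounds differ, their relative position is uniform on the circle, and the expected sum over lifts is $4/M$. If they are in the same round, a time $s$ apart, the sum is
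\[
\sum_{j\ne0}w(vs-jM).
\]
When $v_0|s|\le M/4$, we have $|vs-jM|\ge|j|M/2$, so the sum is $O(M^{-3/2})$. Otherwise $vs$ is uniform on an interval of length more than $M/4$. Its density modulo $M$ is then at most $5/M$, and the expected sum is at most $20/M$. The total contribution is $O(Q\,\EE K/M)$.

Adding the three contributions and using \eqref{eq:moments} proves the second claim.
\end{proof}

\subsection{Query lower bound}
\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ such that, for all parameters in Definition~\ref{def:model}, every $(Q,T)$-tester satisfies
\[
Q\ge c\,\min\Big\{\frac L\epsilon,\ \frac{2^m}{\min\{Q,1+\epsilon T\}^2}\Big\}.
\]
In particular, $Q=\Omega(\min\{L/\epsilon,2^m\})$ when $T=O(1/\epsilon)$, and $Q=\Omega(\min\{L/\epsilon,2^{m/3}\})$ for every $T\le\infty$.
\end{theorem}
\begin{proof}
Let $\Lambda\ge2$ be a large absolute constant. Suppose that $Q\le L/(8\pi\Lambda\epsilon)$ and $Q\le M/(\Lambda^2\nu^2)$. Then $M\ge4$. Choose $v_0:=\Lambda Q\lambda$, so that $4\pi v_0\le L$ and every realization of \eqref{eq:device} is a valid closed device.

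By Lemmas~\ref{lem:hybrid} and~\ref{lem:coupling}, the outputs on this random device and on \eqref{eq:dephasing} are within total variation distance
\[
3\Pr[\mathsf G^c]+2\,\EE[\Err\cdot\mathbf 1_{\mathsf G}]\le C/\Lambda.
\]
Correctness requires distance at least $1/3$. This is a contradiction for $\Lambda>3C$.
\end{proof}

\section{Detection with a bound on the generator}\label{sec:norm}
\subsection{A frozen twirl}
An \emph{echo round} with parameters $(t,q)$ proceeds as follows. Draw a uniform Pauli string $P$, and prepare a uniformly random member of a product eigenbasis of $P$. Repeat $q$ times a query of duration $\tau:=t/q$ followed by the gate $P$. Then measure $P$. The round \emph{clicks} if the outcome differs from the initial eigenvalue.

\begin{lemma}\label{lem:echo}
On a closed device, an echo round clicks with probability at most $(L\tau)^2$. On a dissipative device, it clicks with probability at least $\Gamma t/4$, provided that $L\tau\le1/(32b)$ and $\Gamma t\le1/(2b^2)$.
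\end{lemma}
\begin{proof}
For a closed device, shift $H$ by a scalar so that $\|H\|\le L$. For a dissipative device, this bound is Lemma~\ref{lem:basic}(b). In both cases $F:=Pe^{-i\tau H}$ satisfies $\|F-P\|\le L\tau$. Since $F$ commutes with its powers,
\begin{equation}\label{eq:eternal}
\|[F^j,P]\|=\|[F^j,P-F]\|\le2L\tau\qquad\text{for all }j\ge0.
\end{equation}
The blocks of $F^q$ between the two eigenspaces of $P$ therefore have norm at most $L\tau$. This proves the first claim.

For a dissipative device, let $\Phi$ be the channel applied during the round. The initial state, weighted by its eigenvalue, averages to $P/d$. So the click probability is $\frac12(1-\EE_P\langle P,\Phi(P)\rangle)$. We expand $\Phi$ by \eqref{eq:duhamel}. The maps $\calV_{s,0}$ and $\calV_{t,s}$ are conjugations by unitaries $e^{-iaH}F^j$ and $F^{j'}Pe^{-ia'H}$, with $a,a'\in[0,\tau]$. By \eqref{eq:eternal}, both $\calV_{s,0}(P)$ and $\calV_{t,s}^\dagger(P)$ are within $4L\tau$ of $P$. Using \eqref{eq:norms} and Lemma~\ref{lem:basic}(a),
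\[
\EE_P\langle P,\Phi(P)\rangle\le1-\Gamma t+8L\tau\cdot b\Gamma t+\tfrac12(b\Gamma t)^2\le1-\tfrac12\Gamma t.\qedhere
\]
\end{proof}

\subsection{Detection algorithm}
The rate $\Gamma$ is unknown, so we try geometrically decreasing times.

\algbox{
\begin{enumerate}
\item For $j=0,\dots,\lceil\log_2(bL/\epsilon)\rceil$, run $32b^2$ echo rounds with parameters
\[
t_j:=\frac{2^{-j}}{2b\epsilon},\qquad q_j:=\Big\lceil16\cdot2^{-j/2}\frac L\epsilon\Big\rceil.
\]
\item Output \textsf{dissipative} if any round clicks, and \textsf{closed} otherwise.
\end{enumerate}}

\begin{theorem}[Bounded generator]\label{thm:norm}
Fix $k$ and let $L<\infty$. For all $n$ and $m$, this algorithm is a $(Q,T)$-tester with $Q=O(L/\epsilon)$ and $T=O(1/\epsilon)$, where the constants depend only on $k$. It uses only product states, Pauli gates and single-qubit measurements.
\end{theorem}
\begin{proof}
We have $Lt_j/q_j\le2^{-j/2}/(32b)$. By Lemma~\ref{lem:echo}, a closed device produces a click with probability at most $\sum_j2^{-j}/32\le1/16$.

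For a dissipative device, Lemma~\ref{lem:basic} gives $\epsilon/b\le\Gamma\le L$. Hence some $j$ satisfies $1/(4b^2)\le\Gamma t_j\le1/(2b^2)$. Each round with this $j$ clicks with probability at least $1/(16b^2)$. The probability that none clicks is at most $e^{-2}$.

The total time is at most $32b/\epsilon$, and the number of queries is $32b^2\sum_jq_j=O(b^2(L/\epsilon+\log b))$.
\end{proof}

\section{Detection with a bound on the hidden dimension}\label{sec:dim}
We now allow $L=\infty$ and arbitrary jump operators on $\sS$. Thus $k=n$ and $b=2d$.

\subsection{A localization primitive}
Fix an integer $q\ge1$. For $0\le j\le2q-2$, let $c_j:=\min\{j+1,\,2q-1-j\}/q^2$. Then $\sum_jc_j^2=(2q^2+1)/(3q^3)\ge2/(3q)$. Let $\pi$ be the probability distribution with $\pi_j$ proportional to $c_j^2$.

\begin{lemma}\label{lem:local}
Let $F$ be a unitary and $\Pi$ a projector on $\mathbb C^N$, and let $\psi$ be a unit vector. Put $F_\theta:=e^{i\theta\Pi}F$, $G:=(I-\Pi)F$ and $\delta:=1-\|G^q\psi\|^2$. For $\theta$ uniform in $[0,2\pi)$ and every integer $s\ge0$,
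\[
\sum_j\pi_j\,\EE_\theta\|\Pi F_\theta^{s+j}\psi\|^2\le3\delta+\frac{3N}q.
\]
\end{lemma}
\begin{proof}
Since $F_\theta=G+e^{i\theta}\Pi F$, we have $\EE_\theta F_\theta^j=G^j$ for $j\ge0$. Together with $\Pi G=0$, this gives
\begin{equation}\label{eq:avg}
\EE_\theta\Tr(\Pi F_\theta^j)=0\quad(j\ne0),\qquad
\EE_\theta\|F_\theta^j\psi-G^j\psi\|^2=1-\|G^j\psi\|^2\le\delta\quad(0\le j\le q).
\end{equation}
Let $\omega$ be an independent uniform angle, and set $f_\omega(z):=q^{-1}\sum_{j=0}^{q-1}e^{ij\omega}z^j$. Then $f_\omega(z)^2=\sum_jc_je^{ij\omega}z^j$. Parseval's identity gives
\[
S:=\sum_jc_j^2\,\EE_\theta\|\Pi F_\theta^{s+j}\psi\|^2=\EE_{\omega,\theta}\big\|\Pi f_\omega(F_\theta)\,F_\theta^s\,f_\omega(F_\theta)\psi\big\|^2.
\]
Split $f_\omega(F_\theta)\psi$ into $f_\omega(G)\psi$, which does not depend on $\theta$, and a remainder. As $\|f_\omega(F_\theta)\|\le1$,
\[
S\le2\,\EE_\omega\Big[\|f_\omega(G)\psi\|^2\;\EE_\theta\|\Pi f_\omega(F_\theta)\|_2^2\Big]+2\,\EE_{\omega,\theta}\|f_\omega(F_\theta)\psi-f_\omega(G)\psi\|^2.
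\]
The first identity in \eqref{eq:avg} gives $\EE_\theta\|\Pi f_\omega(F_\theta)\|_2^2=\Tr(\Pi)/q\le N/q$ for each $\omega$. By Parseval's identity, $\EE_\omega\|f_\omega(G)\psi\|^2\le1/q$. By the same identity and the second part of \eqref{eq:avg}, the last expectation is at most $\delta/q$. Thus $S\le(2/q)(N/q+\delta)$. Dividing by $\sum_jc_j^2$ completes the proof.
\end{proof}

A \emph{periodic experiment} specifies an initial state and a projector $\Pi$ on $\sS$ and at most $n$ ancillas. It also specifies a \emph{period}, which is a sequence of unitaries and queries. The period may be drawn at random at the start of a round, and is then kept fixed. We associate two probabilities with the experiment, each of which can be sampled in one round.
\begin{itemize}
\item Run $q$ periods and measure $\Pi$ after each. Let $\delta$ be the probability of ever obtaining the outcome $\Pi$.
\item Draw a uniform $\theta$ and $j\sim\pi$. Run $10q+j$ periods, each followed by $e^{i\theta\Pi}$, and then measure $\Pi$ once. Let $a$ be the probability of the outcome $\Pi$.
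\end{itemize}
We call $a-3\delta$ the \emph{excess}. On a closed device, a period is a unitary in dimension at most $d^2M$. Averaging Lemma~\ref{lem:local} over the period and over the eigenvectors of the joint initial state gives
\begin{equation}\label{eq:excess}
a-3\delta\le3d^2M/q\qquad\text{on every closed device.}
\end{equation}
We next construct two experiments, one of which has constant excess on any given dissipative device.

\subsection{Weak dissipation}
Experiment $\mathsf A(\tau)$ uses the symmetric subspace of two registers, as in \cite{Barenco}. Take a second $n$-qubit register and let $\Pi:=(I-\mathrm{SWAP})/2$. Start in $\rho:=(I+\mathrm{SWAP})/(d(d+1))$. A period consists of a query of duration $\tau$, a swap, another such query and another swap.

\begin{lemma}\label{lem:weak}
Run $\mathsf A(\tau)$ on a dissipative device.
\begin{enumerate}
\item[(a)] If $\Gamma\tau\le1/(12b^2)$, the outcome $\Pi$ after one period has probability in $[\Gamma\tau/2,\,2\Gamma\tau]$.
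\item[(b)] If $x:=q\Gamma\tau\le1/(100b^2)$, the excess is at least $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
A period applies $e^{\tau\calL}\otimes e^{\tau\calL}$. The dissipator of this evolution is $\calD_2:=\calD\otimes\calI+\calI\otimes\calD$, where $\calI$ is the identity map, and $\|\calD_2\|_\diamond\le2b\Gamma$. Since $\Pi\rho=0$, the anticommutators do not contribute to $\Tr(\Pi\calD_2(\rho))$. For traceless $L_a$,
\[
\Tr\big[(I-\mathrm{SWAP})(L_a\otimes I)(I+\mathrm{SWAP})(L_a^\dagger\otimes I)\big]=d\,\Tr(L_a^\dagger L_a).
\]
Hence $\Tr(\Pi\calD_2(\rho))=\beta\Gamma$, where $\beta:=d/(d+1)\in[2/3,1]$.

Both $\rho$ and $\Pi$ commute with $e^{-isH}\otimes e^{-isH}$ and with $e^{i\theta\Pi}$. By \eqref{eq:duhamel}, the probability of $\Pi$ after $j$ periods is within $2(bj\Gamma\tau)^2$ of $\beta j\Gamma\tau$. Taking $j=1$ proves (a).

For the monitored run, insert $X\mapsto(I-\Pi)X(I-\Pi)$ after every period and take the trace in \eqref{eq:duhamel}. The zeroth-order term is $1$ and the first-order term is $-\beta x$. Thus $\delta\le\beta x+2b^2x^2$. The unmonitored run has between $10q$ and $12q$ periods, so $a\ge10\beta x-288b^2x^2$. It follows that $a-3\delta\ge7\beta x-294b^2x^2\ge x$.
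\end{proof}

\subsection{Strong dissipation}
If a single query is already noisy, we use the noise to dephase a slowly rotating ancilla. Experiment $\mathsf B(\tau)$ has one ancilla qubit and the projector $\Pi:=\ket1\bra1$ on it. All qubits start in $\ket0$. Let $\alpha:=1/300$ and $g:=\sqrt{\alpha/q}$. Put
\[
\kappa_0:=1-\frac{1-e^{-1/(12b^2)}}{2d},
\]
and let $h$ be the least integer with $d^3\kappa_0^h\le1/882$. Note that $h=\mathrm{poly}(d)$.

Draw independent uniform Pauli strings $P_1,P_1',\dots,P_h,P_h'$. A period first applies $e^{-igY}$ to the ancilla. Then, for $i=1,\dots,h$, it applies $\ket0\bra0\otimes P_i+\ket1\bra1\otimes P_i'$ followed by a query of duration $\tau$.

\begin{lemma}\label{lem:strong}
On a dissipative device with $\Gamma\tau\ge1/(12b^2)$, the excess of $\mathsf B(\tau)$ is at least $\alpha$.
\end{lemma}
\begin{proof}
Only the rotation changes the population of $\Pi$, so $\delta\le q\sin^2g\le\alpha$.

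After the rotation, a period acts on the off-diagonal ancilla block $X=\bra0\rho\ket1$ by the composition $\calC$ of the maps $X\mapsto e^{\tau\calL}(P_iXP_i')$. Up to signs, the maps $X\mapsto PXP'$ are the Pauli operators of the $d^2$-dimensional operator space. Therefore
\[
\EE_{P,P'}\|e^{\tau\calL}(PXP')\|_2^2=\|e^{\tau\calL}\|_F^2\,\|X\|_2^2\le\kappa_0\|X\|_2^2
\]
by Lemma~\ref{lem:basic}(c). Hence $\EE\|\calC\|_F^2\le\kappa_0^h$. From \eqref{eq:norms}, $\|\calC(X)\|_1\le d^{3/2}\|\calC\|_F\|X\|_1$. By Markov's inequality, with probability at least $1/2$ we have $\|\calC(X)\|_1\le\|X\|_1/21$ for all $X$.

Fix such a period and any $\theta$. Let $r_j$ be the population of $\Pi$ after $j$ periods, and let $X_j$ be the off-diagonal block. The rotation changes this block to
\[
\sin g\cos g\,\big(\bra0\rho\ket0-\bra1\rho\ket1\big)+\cos^2\!g\,X_j-\sin^2\!g\,X_j^\dagger,
\]
which has trace norm at most $g+\|X_j\|_1$. By induction, $\|X_j\|_1\le g/20$. The populations obey
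\[
r_{j+1}-r_j=(1-2r_j)\sin^2g+\sin(2g)\operatorname{Re}\Tr X_j,
\]
and the last term is at most $g^2/10$ in absolute value. Thus $r_j\le1.1jg^2\le0.044$ for $j\le12q$. Since $\sin^2g\ge0.99g^2$, every increment in this range is at least $0.8g^2$. So $r_j\ge8\alpha$ for $10q\le j\le12q$. Averaging over the period gives $a\ge4\alpha$, and hence $a-3\delta\ge\alpha$.
\end{proof}

\subsection{Detection algorithm}
It remains to tune the duration in the first experiment to the unknown rate.

\algbox{Set $\eta:=1/(32000\,b^2)$, $q:=\lceil9d^2M/\eta\rceil$ and $\tau:=1/(\epsilon q)$.
\begin{enumerate}
\item In separate rounds, run one period of $\mathsf A(\tau)$ and measure $\Pi$. Stop at the first outcome $\Pi$, or after $8bq$ rounds. Let $R$ be the number of rounds, and set $\tau':=R\tau/(800\,b^2q)$.
\item Using $O(\eta^{-2})$ rounds, estimate the excesses of $\mathsf A(\tau')$ and $\mathsf B(\tau)$, so that both are accurate to $\eta/4$ with probability at least $0.9$.
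\item Output \textsf{dissipative} if either estimate exceeds $2\eta/3$, and \textsf{closed} otherwise.
\end{enumerate}}

\begin{theorem}[Bounded hidden dimension]\label{thm:dim}
For all $n$, $m$ and $k$, and with $L=\infty$, this algorithm is a $(Q,T)$-tester with $Q=2^{m+O(n)}$ and $T=2^{O(n)}/\epsilon$.
\end{theorem}
\begin{proof}
On a closed device, \eqref{eq:excess} bounds both excesses by $\eta/3$, whatever the value of $\tau'$. The output is then correct with probability at least $0.9$.

Consider a dissipative device. If $\Gamma\tau\ge1/(12b^2)$, Lemma~\ref{lem:strong} gives an excess of at least $\alpha\ge\eta$.

Otherwise, each round of Step 1 yields $\Pi$ with a probability $p\in[\Gamma\tau/2,2\Gamma\tau]$, by Lemma~\ref{lem:weak}(a). Since $\Gamma\ge\epsilon/b$, we have $4/p\le8bq$. Hence $1/(20p)\le R\le4/p$, except with probability at most $1/20+e^{-3}<0.1$. In that case $R\Gamma\tau\in[1/40,8]$, and so
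\[
\eta\le q\Gamma\tau'\le1/(100b^2).
\]
Lemma~\ref{lem:weak}(b) now gives an excess of at least $\eta$. In either case, the output is correct with probability at least $0.8$.

The algorithm makes $O(bq+\eta^{-2}hq)=\mathrm{poly}(d)\,q$ queries, and $q=\mathrm{poly}(d)\,M$. Since $\tau'\le\tau$, every query lasts at most $1/(\epsilon q)$. The total time is therefore $\mathrm{poly}(d)/\epsilon$.
\end{proof}

For fixed $n$, running the cheaper of the algorithms of Theorems~\ref{thm:norm} and~\ref{thm:dim} matches Theorem~\ref{thm:lower}. This proves Theorem~\ref{thm:main}. Corollary~\ref{cor:main} follows from Theorem~\ref{thm:norm} and the last assertion of Theorem~\ref{thm:lower}.

\end{document}
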